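# Doubly Logarithmically Many Policies Are Necessary and Sufficient for Constraint-Adaptive Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-adaptive policy switching (CAPS) serves many cost budgets with a few policy heads. The heads never see the budget, and a filter on the accumulated cost decides which of them may act. We ask how many heads this architecture needs to compete, at every budget, with the best fully budget-aware policy that obeys the same filter. We allow a budget tolerance $\eta\le1$ and require the reward shortfall to be within a constant factor of optimal, down to a floor $\delta$. As $\delta\to0$, the answer is $\Theta(\eta^{-2}\log\log(1/\delta))$, with no dependence on the horizon or on the numbers of states and actions. The upper bound is attained by a deterministic filter-and-select rule, computed by a dynamic program with one scalar critic per head. The lower bound holds for arbitrary heads and arbitrary history-dependent switching.

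## 1 Introduction

An agent with a limited resource should act differently depending on how much of it remains. The usual remedy in safe reinforcement learning (RL) is to append the remaining budget to the state and discretize it. Rounding errors then add up along the trajectory, so the number of budget levels grows with the horizon (McMahan and Zhu 2024).

Chemingui et al. (2025) propose a smaller design. CAPS trains $K$ heads that ignore the budget. At each step it discards the heads whose actions look unaffordable and follows the best remaining one. Their analysis bounds the cost of this rule and gives no bound on its reward. Their experiments find little benefit from going beyond four heads. This raises a question about the architecture: *how many budget-blind heads can replace a budget-aware policy?*

This paper determines that number up to a constant factor, in the setting where Bellman backups are exact.

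**Contributions.**

- We introduce *Exponential Ladder Switching (ELS)*, which has the filter-and-select form of CAPS with different heads and thresholds. With $O(\eta^{-2}\log\log(1/\delta))$ heads, it is competitive at all states, times and budgets simultaneously.
- We prove a lower bound that matches in both $\eta$ and $\delta$.
- We show that no fixed number of heads achieves a constant factor for all $\delta$, however large the constant by which the budget is inflated.

## 2 Problem Setup

Consider a finite constrained Markov decision process (CMDP) with steps $t=0,\dots,T-1$, rewards $r(s,a)\ge0$ and costs $c(s,a)\ge0$. Rewards are scaled so that every trajectory earns at most 1. Costs are scaled so that the budgets of interest are $\kappa\in[0,1]$. Let $Q^r_t,V^r_t$ be the optimal value functions for maximizing reward, and $Q^c_t,V^c_t$ those for minimizing cost. We write $\mathbb E_{s'}$ for expectation over the successor of $(s,a)$.

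**Admissible policies.** With remaining budget $y\in\mathbb R$, the admissible actions are
$$\mathcal A_t(s,y)=\{a:\ Q^c_t(s,a)\le\max\{V^c_t(s),y\}\}.$$
This set is nonempty, grows with $y$, and is constant for $y\le0$. Following Chemingui et al. (2025), a policy is *$\kappa$-admissible* if it always plays in $\mathcal A_t(s_t,\kappa-c_{<t})$, where $c_{<t}$ is the cost spent so far. Their safety theorem applies to every such policy.

A CMDP has *optimal-cost variation zero* if all possible successors of each $(s,a,t)$ have the same $V^c_{t+1}$. In that case $c_{<t}+V^c_t(s_t)$ never decreases. For any achievable $\kappa$, admissibility then means that the total cost is at most $\kappa$ almost surely.

**Shortfall.** The *shortfall* $L^\pi_t(s)\in[0,1]$ of a policy started at $(t,s)$ is $V^r_t(s)$ minus its expected reward. It equals the expected sum of the gaps $\Delta_t(s,a)=V^r_t(s)-Q^r_t(s,a)\ge0$. The least shortfall of an $x$-admissible policy satisfies $L^*_T=0$ and
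$$L^*_t(s,x)=\min_{a\in\mathcal A_t(s,x)}\big[\Delta_t(s,a)+\mathbb E_{s'}L^*_{t+1}(s',x-c(s,a))\big].\tag{1}$$
Let $\pi^c$ be greedy in (1) at $x=0$. It minimizes cost and breaks ties in favor of reward.

**Heads.** A set of $K$ heads proposes $K$ actions at each step, depending only on $(t,s)$. Proposals may be random, in which case they are drawn afresh at each step. A *switching policy* plays one of the proposals. Its choice may use the budget, the whole history and further randomness.

For $\eta,\delta>0$ and $\alpha>1$, the heads are *$(\eta,\delta,\alpha)$-competitive* if, for every $(t,s)$ and every $\kappa\in[0,1]$, some $(\kappa+\eta)$-admissible switching policy $\pi$ satisfies
$$L^\pi_t(s)+\delta\le\alpha\,\big(L^*_t(s,\kappa)+\delta\big).\tag{2}$$
In a goal-reaching task, (2) implies the same inequality for the probability of missing the goal. Let $K^*(\eta,\delta,\alpha)$ be the least $K$ such that every CMDP has $K$ competitive heads.

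The original CAPS rule does not achieve (2) with a constant $\alpha$, whatever $K$ is. Suppose there are two free initial actions. The first earns $1-\delta$. The second leads to a choice between paying $2+\eta$ for reward 1 and leaving for free with reward 0. Both have $Q^c=0$, so CAPS takes the one with the larger $Q^r$, which is the second. Its shortfall is 1, while $L^*=\delta$.

## 3 Related Work

**Budget augmentation.** Sootla et al. (2022) and Brahmanage and Kumar (2026) give the remaining budget to the policy as an input. The closest guarantee to ours is due to McMahan and Zhu (2024), who treat almost-sure anytime constraints by rounding costs to multiples of $\eta/T$. In our normalization, this uses $O(T/\eta)$ budget levels per state and loses no reward. Their method also covers signed and multiple costs. Recent grids for robust and chance constraints likewise grow with the horizon (Ganguly and Ghosh 2025; Lu and Yi 2026). We remove the horizon at the price of (2), and show that some loss is then unavoidable.

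**Compressing value functions.** Halman et al. (2009) approximate monotone value functions with a number of breakpoints that grows with $T$. Li and Yuan (2013) use Poisson approximation to compress stochastic knapsack policies under capacity augmentation, relying on independent items. Marthe et al. (2025) select among exponential-utility policies for threshold objectives, and observe a gap to the budget-aware optimum in the far tail. We know of no earlier doubly logarithmic bound, upper or lower, for the number of heads or budget levels.

**Sources of the techniques.** Storing a function through its minima against test functions is the idea of max-plus finite elements (Akian, Gaubert and Lakhoua 2008). A minimum of few separable kernels has small Barvinok rank (Develin, Santos and Sturmfels 2005). Comparing two budgets through a penalty is a form of doubling of variables (Crandall and Lions 1984). Our new ingredient is a low-rank penalty that never increases when both budgets pay the same cost. The lower bound ends with a discrete interpolation argument of Landau–Kolmogorov type.

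## 4 Exponential Ladder Switching

Fix $\eta,\delta>0$ and $K\ge3$, and let $m=K-2$. The heads are $\pi^c,\pi^0,\dots,\pi^m$, in that order. Set
$$\theta=\frac{\ln(1+\eta)}{\eta},\qquad p=\frac1\theta>1,\qquad q=\frac1{(1+\eta)\theta}<1,\qquad \omega=\frac{1-q}{p-q},$$
$$\beta=m\theta(p-1),\qquad\gamma=m\theta(1-q),\qquad\Lambda=\ln(1+1/\delta).$$
Head $i\in\{0,\dots,m\}$ has two penalties:
$$\phi_i(x)=\Lambda\,\omega\,p^{-i}e^{\beta x},\qquad \psi_i(y)=\Lambda(1-\omega)\,q^{-i}e^{-\gamma y}.$$
The first discourages the head from planning for a large budget $x$. The second discourages using the head when the true remaining budget $y$ is small.

### 4.1 Decision-Making in ELS

Each head has a positive scalar critic, $Z^c_t(s)$ or $Z^i_t(s)$. With remaining budget $y$, ELS follows the head that attains
$$U_t(s,y)=\min\Big\{Z^c_t(s),\ \min_{0\le i\le m}e^{\psi_i(y)}Z^i_t(s)\Big\},\tag{3}$$
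breaking ties toward the later head.

The logarithms of these scores are affine in $e^{-\gamma y}$, with slopes that increase strictly along the order of the heads. Hence head $i$ is at least as good as all earlier heads exactly when $y\ge\tau^i_t(s)$, for some threshold $\tau^i_t(s)\in\mathbb R\cup\{\infty\}$. With deployed budget $\kappa'$, rule (3) therefore reads:

1. **Filter:** keep $\pi^c$ and every head $i$ with $\tau^i_t(s)+c_{<t}\le\kappa'$.
2. **Select:** follow the last head kept.

### 4.2 Training Algorithm for ELS

Set $Z^c_t(s)=L^*_t(s,0)+\delta$, which requires no budget variable. Start from $W_T\equiv\delta$. For $t=T-1,\dots,0$, define
$$D_t(s,a,x)=\Delta_t(s,a)+\mathbb E_{s'}W_{t+1}(s',x-c(s,a)),$$
$$Z^i_t(s)=\min\big\{e^{\phi_i(x)}D_t(s,a,x):\ x\in[0,1],\ a\in\mathcal A_t(s,x)\big\},\tag{4}$$
$$W_t(s,x)=\begin{cases}\max\{\delta,\ \max_i e^{-\phi_i(x)}Z^i_t(s)\},&0\le x\le1,\\ Z^c_t(s),&x<0.\end{cases}\tag{5}$$
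The action $\pi^i_t(s)$ is taken from a minimizing pair $(x,a)$ in (4).

The minimum exists. For fixed $a$, the allowed values of $x$ form a closed interval, possibly empty. The objective is increasing where $x<c(s,a)$. Where $x\ge c(s,a)$, it is a continuous convex function of $e^{\beta x}$. Each backup thus reduces to one-dimensional convex minimization, and $W_t(s,\cdot)$ is stored as $K$ numbers.

## 5 Safety and Reward Guarantees

Let $I(\eta)=\theta-1-\ln\theta>0$. For $\eta\le1$ we have $\theta\le1-\eta/4$, so $I(\eta)\ge(1-\theta)^2/2\ge\eta^2/32$.

**Theorem 1.** *For every CMDP, starting point $(t,s)$ and $\kappa\in[0,1]$, ELS with $K$ heads and deployed budget $\kappa+\eta$ is $(\kappa+\eta)$-admissible. It satisfies (2) with*
$$\alpha=(1+1/\delta)^{\exp(-(K-2)I(\eta))}.$$

Each additional head shrinks the *exponent* of the competitive ratio by a constant factor. A user with a firm limit $\kappa'\in[\eta,1+\eta]$ can deploy that limit and compete with the optimum at $\kappa'-\eta$. The guarantee holds from every $(t,s)$, so it applies afresh if the budget is reset during an episode.

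The exponent cannot shrink faster than geometrically.

**Theorem 2.** *For every $K\ge1$ and $\eta>0$ there is a number $\Gamma\ge1$ with*
$$\ln\Gamma\le64\eta^2(1+\eta)K+O\big(\ln((2+\eta)K)\big)$$
*such that the following holds for every $0<\delta\le e^{-\Gamma^2}$. There is a CMDP with optimal-cost variation zero and a state $s_0$ such that, for any $K$ heads, every $(1+\eta)$-admissible switching policy satisfies*
$$L^\pi_0(s_0)+\delta\ \ge\ \delta^{-1/\Gamma}\big(L^*_0(s_0,1)+\delta\big).$$

The proofs are in Appendices A and B. Together the theorems answer our question.

**Corollary 3.** *Fix $\eta>0$ and $\alpha>1$. As $\delta\to0$,*
$$\frac{1-o(1)}{128\,\eta^2(1+\eta)}\ \le\ \frac{K^*(\eta,\delta,\alpha)}{\ln\ln(1/\delta)}\ \le\ \frac{1+o(1)}{I(\eta)}.$$
*For $\eta\le1$, both sides are within absolute constant factors of $\eta^{-2}$.*

**Proof.** By Theorem 1, any $K\ge3$ with $K\ge2+\ln(\Lambda/\ln\alpha)/I(\eta)$ suffices. For the lower bound, fix $\xi>0$ and suppose $128\eta^2(1+\eta)K\le(1-\xi)\ln\ln(1/\delta)$. For small $\delta$ we then have $\Gamma^2\le\ln(1/\delta)$. Theorem 2 gives a ratio of at least $e^{\sqrt{\ln(1/\delta)}}$, which eventually exceeds $\alpha$. ∎

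Theorem 2 concerns one budget and one initial state, both known when the heads are chosen. In the worst case, serving all budgets and states therefore takes only a constant factor more heads than serving one.

## 6 Summary and Future Work

Switching among $\Theta(\eta^{-2}\log\log(1/\delta))$ budget-blind heads is necessary and sufficient to compete with budget-aware admissible policies. The leading constant remains open. So does the case of purely additive error. Theorem 1 gives $L^\pi\le L^*+2\delta$ with $O(\eta^{-2}\log(1/\delta))$ heads, while our lower bound for that goal is only doubly logarithmic. Learning the critics (4) from offline data is a further problem that we have not addressed.

## Appendix A: Proof of Theorem 1

Define the penalty for planning with budget $x$ while holding budget $y$:
$$h(x,y)=\min_{0\le i\le m}\,[\phi_i(x)+\psi_i(y)]>0.$$

**Lemma 4.**

- (a) *If $0\le c\le\min\{x,y\}$, then $h(x-c,y-c)\le h(x,y)$.*
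- (b) *If $x>y$, then $h(x,y)>\Lambda$.*
- (c) *If $\kappa\in[0,1]$, then $h(\kappa,\kappa+\eta)\le\Lambda e^{-mI(\eta)}$.*

**Proof.** The parameters satisfy $\omega\beta=(1-\omega)\gamma$ and $\omega p+(1-\omega)q=1$.

(a) Let $x,y\ge0$, and let $i$ attain the minimum in $h(x,y)$. We claim that $\beta\phi_i(x)\ge\gamma\psi_i(y)$. For $i=0$, this follows from $\omega\beta=(1-\omega)\gamma$ and $e^{\beta x}\ge1\ge e^{-\gamma y}$. For $i\ge1$, comparison with index $i-1$ gives
$$\phi_i(x)+\psi_i(y)\le p\,\phi_i(x)+q\,\psi_i(y).$$
Thus $(1-q)\psi_i(y)\le(p-1)\phi_i(x)$, and multiplying by $m\theta$ gives the claim.

The right derivative of $h$ in direction $(1,1)$ is the least value of $\beta\phi_i(x)-\gamma\psi_i(y)$ over the minimizing indices. It is therefore nonnegative on the quadrant $x,y\ge0$. Since $h$ is continuous, (a) follows.

(b) Weighted AM–GM gives $p^\omega q^{1-\omega}\le1$. Applying it again,
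$$\phi_i(x)+\psi_i(y)\ge\Lambda\,(p^\omega q^{1-\omega})^{-i}\,e^{\omega\beta(x-y)}>\Lambda.$$

(c) By (a), $h(\kappa,\kappa+\eta)\le\phi_m(1)+\psi_m(1+\eta)$. Using $e^{\eta\theta}=1+\eta$,
$$p^{-m}e^{\beta}=(\theta e^{1-\theta})^m=\big((1+\eta)\theta\,e^{1-(1+\eta)\theta}\big)^m=q^{-m}e^{-\gamma(1+\eta)}.$$
The common value is $e^{-mI(\eta)}$. ∎

**Proof of Theorem 1.** Put $U_T\equiv\delta$. Equations (3) and (5) give, for all $t\le T$ and $y\in\mathbb R$,
$$U_t(s,y)\le\begin{cases}e^{h(x,y)}\,W_t(s,x),&0\le x\le1,\\ W_t(s,x),&x<0.\end{cases}\tag{6}$$
Let $L_t(s,y)$ be the shortfall of ELS from $(t,s)$ with remaining budget $y$. We prove two statements by backward induction on $t$:

- (A) $W_t(s,x)\le L^*_t(s,x)+\delta$ for all $x\le1$.
- (B) For all $y\in\mathbb R$, ELS is $y$-admissible from $(t,s)$, and $L_t(s,y)+\delta\le U_t(s,y)$.

*Base Case ($t=T$).* Both inequalities read $\delta\le\delta$.

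*Inductive Step for (A).* For $x<0$, equality holds by definition. For $x\in[0,1]$, substitute into (4) this $x$ and an action attaining (1). The inductive hypothesis gives $Z^i_t(s)\le e^{\phi_i(x)}(L^*_t(s,x)+\delta)$ for every $i$. Now (5) gives (A).

*Inductive Step for (B).* Let $a$ be the action played, and write $c=c(s,a)$. By the inductive hypothesis,
$$L_t(s,y)+\delta\le\Delta_t(s,a)+\mathbb E_{s'}U_{t+1}(s',y-c).\tag{7}$$
Suppose first that ELS selects $\pi^c$. Its action is always admissible. Since $U_{t+1}\le Z^c_{t+1}$, the right side of (7) is at most $Z^c_t(s)=U_t(s,y)$.

Suppose instead that ELS selects head $i$, and let $(x,a)$ be its minimizing pair in (4). Since $D_t\ge\delta$,
$$e^{h(x,y)}\delta\ \le\ e^{h(x,y)}D_t(s,a,x)\ \le\ U_t(s,y)\ \le\ Z^c_t(s)\ \le\ 1+\delta=e^\Lambda\delta.\tag{8}$$
So $h(x,y)\le\Lambda$, and Lemma 4(b) gives $x\le y$. Hence $a\in\mathcal A_t(s,x)\subseteq\mathcal A_t(s,y)$, which proves admissibility. Next,
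$$U_{t+1}(s',y-c)\le e^{h(x,y)}\,W_{t+1}(s',x-c).$$
For $c\le x$, this follows from the first case of (6) and Lemma 4(a). For $c>x$, it follows from the second case of (6). Because $\Delta_t\ge0$ and $h\ge0$, the right side of (7) is at most $e^{h(x,y)}D_t(s,a,x)$. By (8), this is at most $U_t(s,y)$, which completes the induction.

Combining (B), (6) and (A),
$$L_t(s,\kappa+\eta)+\delta\le e^{h(\kappa,\kappa+\eta)}\big(L^*_t(s,\kappa)+\delta\big).$$
Lemma 4(c) gives the stated $\alpha$. ∎

## Appendix B: Proof of Theorem 2

In the hard instance, the agent repeatedly chooses how many future tolls to be liable for. A larger liability lowers the probability of failure, at a rate that varies from one offer to the next. A budget-aware agent can always match its liability to its remaining budget. An agent with $K$ heads must sometimes round.

### B.1 The Instance

Set
$$n=2K,\qquad w=\lfloor\eta n\rfloor,\qquad J=\lfloor4\eta(1+\eta)n\rfloor+1.$$
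Define integer rates by $\lambda_0=1$ and $\lambda_{j+1}=\lceil(1+4\eta)\lambda_j\rceil$. Then $J+1\le\lambda_J\le(J+1)(1+4\eta)^J$. Let
$$B=\lambda_J(n+w+1)^2,\quad R=B(n+1)(n+w+1)+1,\quad\Gamma=2BR,\quad M=\delta^{-1/(BR)}.$$
We have $\Gamma\le4\lambda_J^2(n+w+1)^6$. Together with $\ln(1+4\eta)\le4\eta$, this gives the stated bound on $\ln\Gamma$.

Episodes end in *success*, which pays reward 1 once, or *failure*, which pays nothing. There are no other rewards. Below, "continue with probability $z$" means that the episode ends in success with probability $1-z$.

The main states are $u_{k,x}$, where $k\in\{0,\dots,R\}$ counts the rounds left and $x\in\{0,\dots,n\}$ is the liability. Reaching any $u_{0,x}$ is a failure. For $k\ge1$, state $u_{k,x}$ has one action, which selects uniformly among $J+3$ branches:

- **Wait.** Continue with probability $M^{-B}$, through one idle state, to $u_{k-1,x}$.
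- **Toll.** Move to a state with two actions. *Quit* is free and fails. *Pay* costs $1/n$ and continues with probability $M^{-B}$ to $u_{k-1,x-1}$. If $x=0$, this branch is a second Wait.
- **Market $j$**, for $j=0,\dots,J$. Continue with probability $M^{-B+\lambda_jx}$ to a state $v_{k,j}$, which does not record $x$. There, action $x'\in\{0,\dots,n\}$ continues with probability $M^{-\lambda_jx'}$ to $u_{k-1,x'}$.

The initial state is $s_0=u_{R,n}$ and the horizon is $2R+1$. Each round takes two steps, so each market state can occur at only one time.

Only Pay has a cost. Hence $V^c\equiv0$ and the optimal-cost variation is zero. Budget 1 allows $n$ payments, and budget $1+\eta$ allows $n+w$.

Consider the policy with budget 1 that always pays, and at each market chooses $x'$ equal to its remaining number of payments. At $u_{k,x}$ it has exactly $x$ payments left, so it is admissible. In every branch it reaches the next round with probability $M^{-B}$. It therefore fails with probability $M^{-BR}=\delta$, and so
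$$V^r_0(s_0)\ge1-\delta,\qquad L^*_0(s_0,1)\le\delta.\tag{9}$$

### B.2 A Recursion for the Failure Exponent

Fix any $K$ heads. At $v_{k,j}$, some tuple of proposals has probability at least $(n+1)^{-K}$. Let $S_{k,j}$ consist of the actions in that tuple together with action 0, so that $|S_{k,j}|\le K+1$. Put $N=(J+3)(n+1)^K$.

We make both toll actions available whenever they are affordable, which can only help the agent. Let $g_k(x,y)$ be the least failure probability of a switching policy from $u_{k,x}$ with $y\in\{0,\dots,n+w\}$ payments left.

Define integer arrays by $H_0\equiv0$ and
$$H_k(x,y)=\min\big\{B,\ \max\{H_{k-1}(x,y),\ E_k(x,y),\ F_k(x,y)\}\big\},$$
where
$$E_k(x,y)=\begin{cases}0,&x=0,\\ B,&x\ge1,\ y=0,\\ H_{k-1}(x-1,y-1),&x,y\ge1,\end{cases}$$
$$F_k(x,y)=\max_{0\le j\le J}\ \min_{x'\in S_{k,j}}\big[H_{k-1}(x',y)+\lambda_j(x-x')\big].$$
We claim that
$$g_k(x,y)\ge N^{-k}M^{H_k(x,y)-Bk}.\tag{10}$$

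*Base Case ($k=0$).* Both sides equal 1.

*Inductive Step.* Keeping one branch at a time shows that $Ng_k(x,y)$ is at least each of the following:

- $M^{-B}g_{k-1}(x,y)$, from Wait;
- $M^{-B}g_{k-1}(x-1,y-1)$, from Toll when $x,y\ge1$;
- $1$, from Toll when $x\ge1$ and $y=0$;
- $M^{-B}\min_{x'\in S_{k,j}}M^{\lambda_j(x-x')}g_{k-1}(x',y)$, from Market $j$ when the chosen tuple is proposed.

Substituting the inductive hypothesis proves (10).

The arrays $H_k$ are entrywise nondecreasing in $k$. Each has $(n+1)(n+w+1)$ entries in $\{0,\dots,B\}$. By the choice of $R$, we have $H_k=H_{k-1}$ for some $k\le R$. Call this array $H$, and write $S_j=S_{k,j}$. It has three properties:

- (P1) $H(0,y)=0$. This holds for every $H_k$ by induction, because each $S_{k,j}$ contains 0.
- (P2) $H(x,y)\ge H(x-1,y-1)$ for $x,y\ge1$, and $H(x,0)=B$ for $x\ge1$. Hence $H(x,y)=B$ whenever $x>y$.
- (P3) If $H(x,y)<B$, then for each $j$ some $x'\in S_j$ satisfies $H(x',y)-\lambda_jx'\le H(x,y)-\lambda_jx$.

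### B.3 The Exponent Is Positive

**Lemma 5.** $H(n,n+w)\ge1$.

**Proof.** Suppose $H(n,n+w)=0$. By (P1) and (P2), $H(\max\{y-w,0\},y)=0$ for all $y$. Therefore
$$\nu_j(y):=\min_{0\le x\le n}\Big[y-x+\frac{H(x,y)}{\lambda_j}\Big]\le\min\{y,w\}.$$
An index $x$ with $H(x,y)=B$ gives a value of at least $-n+(n+w+1)^2>w$. So every minimizer has $H(x,y)<B$, and hence $x\le y$. By (P3), we can choose a minimizer $x_j(y)\in S_j$. Its slack $\sigma_j(y)=y-x_j(y)$ satisfies
$$0\le\sigma_j(y)\le\nu_j(y)\le w.$$
In particular, $x_j(0)=0$ and $x_j(n+w)=n$.

Each $\nu_j$ is nondecreasing in $y$. To see this, let $x=x_j(y+1)$. If $x\ge1$, use index $x-1$ in the definition of $\nu_j(y)$ and apply (P2). If $x=0$, then $\nu_j(y+1)=y+1>\nu_j(y)$.

For a function $f$ on $\{0,\dots,n+w\}$, define its downward variation
$$\operatorname{Drop}(f)=\sum_{y=0}^{n+w-1}\max\{f(y)-f(y+1),0\}.$$
It is subadditive in $f$. We bound $\operatorname{Drop}(\sigma_j)$ in two ways.

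*Few heads make every drop large.* The $y$-th term of $\operatorname{Drop}(\sigma_j)$ counts the integers $z$ with $x_j(y)<z<x_j(y+1)$. The sequence $x_j(\cdot)$ runs from 0 to $n$ inside $S_j$, so it jumps upward over every element of $\{0,\dots,n\}\setminus S_j$. Thus, for every $j$,
$$\operatorname{Drop}(\sigma_j)\ge(n+1)-(K+1)=n/2.\tag{11}$$

*Many rates make some drop small.* For $0\le j<J$, set
$$d_j=\frac{\lambda_{j+1}\nu_{j+1}-\lambda_j\nu_j}{\lambda_{j+1}-\lambda_j}.$$
Using $x_j(y)$ as a candidate in $\nu_{j+1}(y)$ gives $d_j\le\sigma_j$. Using $x_{j+1}(y)$ as a candidate in $\nu_j(y)$ gives $d_j\ge\sigma_{j+1}$.

Both $\nu_j$ and $\nu_{j+1}$ are nondecreasing with values in $[0,w]$, so
$$\operatorname{Drop}(d_j)\le\frac{\lambda_j\,w}{\lambda_{j+1}-\lambda_j}\le\frac{w}{4\eta}\le\frac n4.$$
Also $0\le\sigma_j-d_j\le\sigma_j-\sigma_{j+1}$. Summing over $j$ and telescoping,
$$\sum_{j<J}\operatorname{Drop}(\sigma_j-d_j)\le\sum_{y<n+w}\big(\sigma_0(y)-\sigma_J(y)\big)\le(n+w)w\le\eta(1+\eta)n^2<\frac{Jn}{4}.$$
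Hence some $j$ has $\operatorname{Drop}(\sigma_j-d_j)<n/4$. For this $j$, subadditivity gives $\operatorname{Drop}(\sigma_j)<n/2$, contradicting (11). ∎

### B.4 Completing the Proof

Since $H_R\ge H$, Lemma 5 and (10) show that every $(1+\eta)$-admissible switching policy fails with probability $g\ge N^{-R}M\delta$. By (9),
$$L^\pi_0(s_0)+\delta=V^r_0(s_0)-(1-g)+\delta\ge g,\qquad L^*_0(s_0,1)+\delta\le2\delta.$$
The ratio of these two quantities is at least $M/(2N^R)=\delta^{-2/\Gamma}/(2N^R)$.

Finally, $\ln(2N)\le J+3+n^2/2\le B$. For $\delta\le e^{-\Gamma^2}$, this gives $2N^R\le e^{\Gamma}\le\delta^{-1/\Gamma}$. The ratio is therefore at least $\delta^{-1/\Gamma}$. ∎
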